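# Shrinkage Prediction under Asymmetric Check Loss: Exact Domination for Every Covariance and Oracle Risk under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of $p$ linear aggregates of a Gaussian vector under check (newsvendor) loss. The mean and covariance are unknown, and a Wishart matrix with $m$ degrees of freedom is available as side information. We prove that the classical equivariant predictor of Hayes (1969) is inadmissible for every $p\ge1$ and $m\ge1$ as soon as one target has unequal underage and overage costs.

When the costs are of comparable size and the critical ratios stay away from $0$, $1/2$ and $1$, we construct a single predictor with two properties. Its risk is strictly smaller than that of the classical predictor at every mean and every covariance. It also asymptotically matches every Lipschitz coordinate-wise rule, provided the average second moment is bounded and the largest eigenvalue of the aggregated covariance is $o(p/\log^2(m+1))$. For fixed $m$ and common costs it then attains the risk of Robbins' compound oracle. One degree of freedom suffices for all of this. In contrast, when the costs are symmetric and $m\le2$, no predictor dominates the classical one.

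**Keywords:** Admissibility, Asymmetric loss, Compound decisions, Newsvendor problem, Stein phenomenon, Unknown covariance.

# 1 Introduction

The James–Stein estimator combines two guarantees. It improves on the unshrunk estimator at every parameter value, and in high dimensions it nearly attains the Bayes risk under a normal prior. In inventory management the loss is piecewise linear and asymmetric, and demands are correlated in unknown ways. We ask whether both guarantees can be obtained there. Three lines of work bear on this question.

1. *Empirical Bayes prediction.* Mukherjee, Brown and Rusmevichientong (2015) obtain asymptotically optimal linear shrinkage under check loss for independent coordinates with known variances. Gupta and Kallus (2022) pool data across independent optimization problems. Banerjee, Mukherjee and Paul (2018), whose framework we use, allow aggregation and an unknown spiked covariance. They approximate the Bayes rule of a hierarchical model when $m$ is proportional to the dimension. These results do not give exact domination of the classical predictor.

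2. *Exact domination with unknown covariance.* Berger et al. (1977) and Gleser (1986) treat quadratic loss with a nonsingular Wishart matrix. Chételat and Wells (2012) treat invariant quadratic loss when the dimension and the degrees of freedom are both at least three. These arguments are specific to quadratic losses.

3. *Improvement through an unknown scale.* With known scale, the best invariant rule for one normal mean is admissible under check loss (Fox and Rubin, 1964). With unknown scale, the sample mean can be used to improve estimators of a variance (Stein, 1964; Brown, 1968), of a normal quantile under squared error (Zidek, 1971), and of a predictive density (Boisbunon and Maruyama, 2014).

In this article we answer the question affirmatively for asymmetric costs, with a domination guarantee that places no restriction on the covariance. We first prove an improvement of the third kind for a single target. The gain is tiny, but it is positive everywhere and does not depend on the correlations. We then let the data switch to a much more aggressive predictor whenever a lower confidence bound for its gain is positive. The small gain pays for the rare occasions on which the bound is wrong.

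Section 2 describes the predictive set-up. Section 3 presents the predictor and the main theorems. Section 4 derives compound and Bayes optimality. Proofs are in the Appendix.

# 2 Predictive setup

## 2.1 Predictive model

Let
$$X\sim N_n(\theta,\Sigma),\qquad Y\sim N_n(\theta,m_0^{-1}\Sigma),\qquad S=\sum_{j=1}^mW_jW_j^T,\quad W_j\sim N_n(0,\Sigma),$$
with all vectors independent. Here $\theta$ and $\Sigma\succ0$ are unknown, $m\ge1$, and $m_0>0$ is known. We observe $(X,S)$ and predict $V=AY$, where $A$ is a known $p\times n$ matrix of rank $p$. A sample of $m+1$ independent past demand vectors has this form, with $X$ the sample mean and $m_0=1/(m+1)$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put
$$\psi=A\theta,\quad \Omega=A\Sigma A^T,\quad \sigma_i^2=\Omega_{ii},\quad \lambda=\|\Omega\|,\quad \mathcal M=p^{-1}(|\psi|^2+\operatorname{tr}\Omega),$$
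$$x=AX,\quad \tilde W_j=AW_j,\quad s_i^2=(ASA^T)_{ii},\quad \hat\sigma_i=s_i/\sqrt m,\quad v=m_0^{-1/2},\quad w=\sqrt{1+v^2}.$$
Throughout, $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. The variable $\chi$ is independent of $Z$ and has the chi distribution with $m$ degrees of freedom. Its mean is $\bar\chi$.

## 2.2 Check loss and the classical predictor

Target $i$ incurs the loss $\mathcal L_i(V_i,q_i)=b_i(V_i-q_i)^++h_i(q_i-V_i)^+$, with known $b_i,h_i>0$. Its critical ratio is $\tilde b_i=b_i/(b_i+h_i)$. The predictive loss $L$ and the risk $R$ are defined by
$$r_i(q,\psi,\sigma)=\mathbb E\,\mathcal L_i(\psi+v\sigma Z,q),\qquad L(q)=\frac1p\sum_{i=1}^p r_i(q_i,\psi_i,\sigma_i),\qquad R(q)=\mathbb E\,L(q).$$

The best predictor of the form $x_i+\text{const}\cdot s_i$ is that of Hayes (1969):
$$q_i^{\mathsf H}=x_i+w\kappa_is_i,\qquad \kappa_i=T_{m+1}^{-1}(\tilde b_i)/\sqrt{m+1},$$
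where $T_{m+1}$ is Student's distribution function with $m+1$ degrees of freedom. Its risk is
$$R(q^{\mathsf H})=\frac{w\phi(0)}p\sum_{i=1}^p(b_i+h_i)\,\sigma_i\,(1+\kappa_i^2)^{-m/2}.\tag{1}$$

Our quantitative results use the following condition.

**A1 Asymmetric costs:** For some $\nu\in(0,1/4)$ and all $i$, we have $\nu\le b_i+h_i\le1/\nu$ and $\nu\le|\tilde b_i-1/2|\le1/2-\nu$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\nu,m_0)$. Under **A1**, $r_i$ is $C$-Lipschitz, zero at the origin, convex in $q$, nondecreasing in $\sigma$, and at least $c|q-\psi|$.

## 2.3 Benchmarks

Let $\mathcal F_k$ be the class of $k$-Lipschitz functions $f$ on $\mathbb R\times[0,\infty)\times[\nu,1-\nu]$ with $|f(0,0,\cdot)|\le k$. Each $f$ defines a *coordinate-wise rule* $q_i=f(x_i,\hat\sigma_i,\tilde b_i)$, whose risk we denote by $R(f)$.

For $m\ge2$ we also allow a *pilot*. This is an arbitrary measurable predictor $q^{\mathsf P}(X,S)$ chosen in advance, for example one that exploits a covariance model. We write $R_{m-2}(q^{\mathsf P};\theta,\Sigma)$ for its risk when $S$ has $m-2$ degrees of freedom.

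## 2.4 Discussion

- Zidek (1971) is the closest precedent for Theorem 1A. Our loss is different, and we need a gain that decays only polynomially in both $m$ and $|\psi_i|/\sigma_i$.
- Switching estimators according to a confidence bound on the realized gain is the idea behind the c-value of Trippe, Deshpande and Broderick (2024). Our bounds hold over all covariances, and Theorem 1A converts them into exact domination in risk.
- Approximately unbiased estimation of check-loss risk appears in Mukherjee et al. (2015). Our pilot is evaluated through the noise splitting of Tian (2020) and Oliveira, Lei and Tibshirani (2021).
- The compound benchmark is due to Robbins (1951). Han and Zhang (2026) study coordinate-wise oracles for correlated data under squared error.
- The results describe what is attainable. The constants are very conservative, and we give no convergence rates or tuned implementation.

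# 3 Proposed Methodology and Risk Properties

## 3.1 Improving a single coordinate

Fix a coordinate with $\tilde b>1/2$, drop its index, and normalize $b+h=1$. Let $\mu=\psi/\sigma$. For scale-equivariant rules we may take $\sigma=1$, $x=\mu+Z$ and $s=\chi$. The derivative of the predictive loss at $q^{\mathsf H}$ is
$$\Psi=\Phi\{(Z+w\kappa\chi)/v\}-\tilde b.$$
Thus lowering the prediction by $\epsilon g$ saves $\epsilon\,\mathbb E(\Psi g)$ to first order. Define
$$\zeta=\sqrt{1+\kappa^2},\qquad e_0=\mathbb E\phi(\kappa\chi)=\phi(0)\zeta^{-m},\qquad d_0=\tilde b-\mathbb E\Phi(\kappa\chi),\qquad \mu_*=\frac{e_0}{wd_0},$$
$$P(\mu)=\kappa e_0\Big(\mu^2+1+\frac{m-1}{w^2}\Big)-\frac{2\zeta\bar\chi e_0}{w}\,\mu,\qquad a=\frac{P'(\mu_*)}{d_0}.$$

**Lemma 1.** *We have $d_0>0$, $\mathbb E(\Psi\chi)=0$ and $\mathbb E(\Psi x)=d_0(\mu_*-\mu)$. If $m\ge2$, then $-\mathbb E(\Psi x^2/\chi)=P(\mu)/(m-1)$. For every $m\ge1$,*
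$$Q(\mu):=P(\mu)+a\,\mathbb E(\Psi x)\ \ge\ \kappa e_0\{(\mu-\mu_*)^2+v^2/w^2\}.$$

For $m\ge2$, a quadratic perturbation therefore has a positive first-order gain at every $\mu$. It must be tapered to control the second-order cost. The taper also handles $m=1$.

**Definition 1** (Baseline rule)**.** For $t\in(0,e^{-2}]$, let $\omega=1/(m-1)$ if $m\ge2$, and $\omega=\frac12\log(1/t)$ if $m=1$. For $\epsilon>0$, put
$$q^+=q^{\mathsf H}-\epsilon g(x,s),\qquad g(x,s)=\frac{s^3}{s^2+tx^2}+t\omega a\,\frac{xs^4}{(s^2+tx^2)^2}.$$
For $\tilde b<1/2$, put $q^+(x,s;\tilde b)=-q^+(-x,s;1-\tilde b)$. For $\tilde b=1/2$, put $q^+=q^{\mathsf H}$.

**Theorem 1A** (Inadmissibility under asymmetric costs)**.** *Let $p,m\ge1$, and suppose that $b_i\ne h_i$ for some $i$. Then $t$ and $\epsilon$ can be chosen in each coordinate so that $R(q^+)<R(q^{\mathsf H})$ for all $(\theta,\Sigma)$. Under **A1**, they can be chosen so that each $q_i^+$ is $C$-Lipschitz in $(x_i,\hat\sigma_i)$ and*
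$$R(q^{\mathsf H})-R(q^+)\ \ge\ (m+1)^{-C}\,\frac1p\sum_{i=1}^p\frac{\sigma_i}{1+\psi_i^2/\sigma_i^2}.\tag{2}$$

**Theorem 1B** (Admissibility under symmetric costs)**.** *Suppose that $b_i=h_i$ for all $i$ and $\min(p,m)\le2$. If $R(q)\le R(q^{\mathsf H})$ for all $(\theta,\Sigma)$, then $q=q^{\mathsf H}$ almost surely.*

We do not treat symmetric costs with $\min(p,m)\ge3$.

## 3.2 Certified shrinkage

We now assume **A1**. The next lemma gives nearly unbiased estimates of losses from one noise observation.

**Lemma 2.** *For any $B,\eta>0$ there is a finite set of bounded Lipschitz functions on $\mathbb R^2$ with the following property. If $F$ is $B$-Lipschitz on $\mathbb R\times[0,\infty)$ and $|F(0,0)|\le B$, then some $u$ in the set satisfies*
$$|\mathbb E\,u(\psi+\sigma Z,\sigma Z')-F(\psi,\sigma)|\le\eta(1+\psi^2+\sigma^2)\quad\text{for all }\psi,\sigma,$$
*where $Z'$ is an independent copy of $Z$.*

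We say that the first such $u$ in a fixed ordering *estimates $F$ with accuracy $\eta$*.

Fix $M\ge1$ and $\eta\in(0,1)$. We use two kinds of *candidate* predictor, each with a loss estimate $\hat L$.

**Coordinate-wise candidates.** For $f\in\mathcal F_k$ we have $R(f)=p^{-1}\sum_iF_i(\psi_i,\sigma_i)$, where
$$F_i(\psi,\sigma)=\mathbb E\,r_i\big(f(\psi+\sigma Z,\sigma\chi/\sqrt m,\tilde b_i),\psi,\sigma\big).$$
These functions satisfy the hypothesis of Lemma 2 with $B=Ck$, whatever $m$ is. Let $u_i$ estimate $F_i$ with accuracy $\eta/(200M)$, and put $\hat L=p^{-1}\sum_iu_i(x_i,\tilde W_{1i})$. Define $\hat L(q^+)$ in the same way.

**Pilot candidates** ($m\ge2$). For positive integers $k$ and $B$, evaluate $q^{\mathsf P}$ at
$$\Big(X+k^{-1/2}W_1,\ (1+k^{-1})\sum_{j=3}^mW_jW_j^T\Big),$$
and clip each coordinate to $[-B,B]$. Call the result $q$. It is independent of the pair $(x-\sqrt k\,\tilde W_1,\tilde W_2)$. Let $u_i$ estimate $(\psi,\sigma)\mapsto r_i(q_i,\psi,\sigma/\sqrt{k+1})$ with accuracy $\eta/\{200M(k+1)\}$, and put
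$$\hat L=p^{-1}\sum_iu_i\big(x_i-\sqrt k\,\tilde W_{1i},\ \sqrt{k+1}\,\tilde W_{2i}\big).$$

For a candidate $q$, let $\Delta=L(q^+)-L(q)$ and $\hat\Delta=\hat L(q^+)-\hat L(q)$. The estimate $\hat\Delta$ is unreliable under strong dependence. In that case, however, independent observations are rarely nearly orthogonal, and this can be checked.

**Definition 2** (Certificate)**.** Put $\tilde W_0=x$, $J=\lceil m/2\rceil$ and $\mathcal N^2=p^{-1}\sum_i(x_i^2+\hat\sigma_i^2)$. For $\delta>0$, define the events
$$\mathcal T_1=\big\{|\tilde W_{2j-2}^T\tilde W_{2j-1}|\le\delta p\ \text{ for at least half of }j=1,\dots,J\big\},$$
$$\mathcal T_2=\{\mathcal N\le3\sqrt M\},\qquad \mathcal T_3=\Big\{p^{-1}\sum_i\hat\sigma_i\ge\eta\Big\},\qquad\mathcal T=\mathcal T_1\cap\mathcal T_2\cap\mathcal T_3.$$
The *certificate* is $G=\mathbf 1_{\mathcal T}(\hat\Delta-\eta)^+$. Its *shortfall* is $\Xi=\mathbf 1\{G>0\}(G-\Delta)^+$.

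**Lemma 3.** *Assume **A1** and let $\xi\in(0,1)$. There are constants $c,C$ and a choice of $\delta$, proportional to $1/\log(m+1)$, such that:*

*(a) $\mathbb E\,\Xi\le\xi\{R(q^{\mathsf H})-R(q^+)\}$ for all $(\theta,\Sigma)$;*

*(b) $\mathbb E\,\Xi\le Ce^{-cp/\lambda}$ for all $(\theta,\Sigma)$;*

*(c) if $\mathcal M\le M$ and $p^{-1}\sum_i\sigma_i\ge4\eta$, then*
$$\mathbb EG\ge\mathbb E\Delta-2\eta-C(\lambda/p)^{1/2}\log(m+1).$$

*Here all constants depend only on $\nu,m_0,M,\eta,\xi$ and the indices $k,B$ of the candidate.*

By the Arzelà–Ascoli theorem, $\mathcal F_k$ is compact in the norm $\sup|f(x,s,\tilde b)|/(1+x^2+s^2)$. Choose a countable dense subset of each $\mathcal F_k$. Enumerate all triples (candidate, $M$, $\eta$) in which $M\ge1$ and $1/\eta\ge2$ are integers and the candidate is either one of these functions or a pilot candidate. Let $G_j$ be the certificate of the $j$th triple, with $\xi=2^{-j-1}$. If $m=1$ or no pilot is supplied, set $G_j=0$ for the pilot triples.

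**Definition 3** (Certified shrinkage predictor)**.** Let $\check q$ be the candidate with the largest $G_j$ among $j\le p$, taking the first in case of ties. If all these $G_j$ vanish, let $\check q=q^+$. The proposed predictor is $\hat q=\mathbb E(\check q\mid X,S)$.

The conditional expectation is free of $(\theta,\Sigma)$ by sufficiency.

**Theorem 2** (Exact domination and oracle optimality)**.** *Assume **A1**.*

*(a) For all $n,p,m,A,\theta$ and $\Sigma$,*
$$R(\hat q)\le R(q^{\mathsf H})-\tfrac12\{R(q^{\mathsf H})-R(q^+)\}<R(q^{\mathsf H}).$$

*(b) For every integer $k\ge1$ there is $c_k>0$, depending only on $(k,\nu,m_0)$, with the following property. If*
$$\mathcal M\le k\qquad\text{and}\qquad\lambda\log^2(m+1)\le c_k\,p,\tag{3}$$
*then $R(\hat q)\le\inf_{f\in\mathcal F_k}R(f)+1/k$.*

*(c) If (3) holds, $m\ge2$ and a pilot is supplied, then also*
$$R(\hat q)\le R_{m-2}\big(q^{\mathsf P};\theta,(1+1/k)\Sigma\big)+1/k.$$

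The predictor does not depend on $k$, and part (a) does not require (3).

Apart from the logarithm, the eigenvalue condition cannot be weakened for any predictor. To see this, take $A=I$ and $\Sigma=I+\gamma\mathbf 1\mathbf 1^T$ with $\gamma>0$ fixed. The laws at $\theta=0$ and $\theta=\sqrt\gamma\,\mathbf 1$ have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. At each point the true quantile of $V_i$ is a rule in $\mathcal F_k$ for large $k$. By strict convexity, the two excess predictive losses of any vector $q$ sum to at least some $c(\gamma)>0$. Every predictor therefore has regret at least $c(\gamma)/4$ at one of the two points.

# 4 Compound and hierarchical optimality

For fixed $m$ and common costs, the Lipschitz restriction on the benchmark can be removed.

**Corollary 1** (Compound optimality)**.** *Fix $m\ge1$, $m_0$ and common costs $b_i=b\ne h=h_i$. Along any sequence of problems with $p\to\infty$, $\mathcal M=O(1)$ and $\lambda=o(p)$,*
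$$\limsup\Big\{R(\hat q)-\inf_fR(f)\Big\}\le0,$$
*where the infimum is over all measurable rules $q_i=f(x_i,\hat\sigma_i)$.*

We next consider the model of Banerjee et al. (2018), centered at its known prior mean. The covariance has eigenvalues $\ell_1\ge\dots\ge\ell_K>\ell_0$, with all the others equal to $\ell_0$, and $\theta\sim N_n(0,\tau\Sigma^\beta)$.

**Corollary 2** (Bayes optimality)**.** *Assume **A1**. Let $\nu,m_0,K,\ell_0,\tau$ and $\beta\ge0$ be fixed, let the rows of $A$ have unit length, and let $\|A\|$ be bounded. Suppose that $p\to\infty$ and*
$$(\ell_1+\ell_1^\beta)\log^2(m+1)=o(p).$$
*Then the integrated risk of $\hat q$ exceeds by $o(1)$ that of the Bayes predictor which knows $(\Sigma,\tau,\beta)$ and observes all of $X$.*

For example, take $m=m_0=\ell_0=\tau=1$, $b_i=0.95$ and $h_i=0.05$. By (1), the classical risk tends to about $0.246$. The integrated risk of $\hat q$ tends to $\sqrt{3/2}\,\phi(\Phi^{-1}(0.95))\approx0.126$. Almost half of the cost is saved by a rule that has smaller risk at every $(\theta,\Sigma)$. With symmetric costs and the same data, Theorem 1B shows that no such rule exists.

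# A Proofs

## A.1 Proof of Lemma 1

Let $\rho$ be the density of $\chi$, so that $\rho'(y)/\rho(y)=(m-1)/y-y$. Put $\Psi_0(y)=\Phi(\kappa y)-\tilde b$. Gaussian integration by parts gives
$$\mathbb E(\Psi\mid\chi)=\Psi_0(\chi),\qquad \mathbb E(Z\Psi\mid\chi)=\frac{\phi(\kappa\chi)}w,\qquad \mathbb E\{(Z^2-1)\Psi\mid\chi\}=-\frac{\kappa\chi\phi(\kappa\chi)}{w^2}.\tag{4}$$
Weighting $\rho$ by $y/\bar\chi$ gives the chi law with $m+1$ degrees of freedom. Hence $\mathbb E(\Psi\chi)=0$ by the definition of $\kappa$, and
$$\bar\chi d_0=\operatorname{Cov}(\chi,\Phi(\kappa\chi))>0.$$
By (4), $\mathbb E(\Psi x)=e_0/w-d_0\mu=d_0(\mu_*-\mu)$.

Weighting $\rho$ by $\phi(\kappa y)/e_0$ gives the law of $\chi/\zeta$. For $m\ge2$, integration by parts against $\rho$ gives
$$\mathbb E\{\Psi_0(\chi)/\chi\}=-\frac{\kappa e_0}{m-1},\qquad \mathbb E\{\phi(\kappa\chi)/\chi\}=e_0\zeta\,\mathbb E\chi^{-1}=\frac{e_0\zeta\bar\chi}{m-1}.$$
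With (4), these prove the formula for $\mathbb E(\Psi x^2/\chi)$. For $m=1$, integration by parts gives $\rho(0)\Psi_0(0)=-\kappa e_0$ instead. Since $\rho(0)=\bar\chi$ and $\phi(0)=\zeta e_0$ in this case, we obtain
$$-\rho(0)\,\mathbb E\big(\Psi|_{\chi=0}\,x^2\big)=P(\mu)\qquad(m=1).\tag{5}$$

The main step is the inequality
$$\kappa w\mu_*\ge(1+\zeta)\bar\chi.\tag{6}$$
Let $H(y)=\int_y^\infty(u-\bar\chi)\rho(u)\,du$. The function $y\rho(y)/(y+\bar\chi)-H(y)$ vanishes at $0$ and at $\infty$. Its derivative is
$$\frac{\rho(y)}{y+\bar\chi}\Big\{\frac{\bar\chi}{y+\bar\chi}+m-1-\bar\chi^2\Big\}.$$
The expression in braces is decreasing. So the function first increases and then decreases, and is therefore nonnegative. Using Jensen's inequality in the last step,
$$\bar\chi d_0=\kappa\int_0^\infty H(y)\phi(\kappa y)\,dy\le\kappa e_0\,\mathbb E\frac{\chi}{\chi+\zeta\bar\chi}\le\frac{\kappa e_0}{1+\zeta}.$$
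This is (6). Since $\bar\chi^2\le m$, it follows that
$$\frac{\kappa w^2P(\mu_*)}{e_0}=(\kappa w\mu_*-\zeta\bar\chi)^2-\zeta^2\bar\chi^2+\kappa^2(m+v^2)\ge\kappa^2(m-\bar\chi^2+v^2)\ge\kappa^2v^2.$$
Finally, $Q(\mu)=P(\mu)-P'(\mu_*)(\mu-\mu_*)=P(\mu_*)+\kappa e_0(\mu-\mu_*)^2$. ∎

## A.2 Proof of Theorem 1A

Any single coordinate with $b_i\ne h_i$ satisfies **A1** for some $\nu$. By reflection and scaling, it suffices to treat one such coordinate with $\tilde b>1/2$ and $\sigma=b+h=1$. We write $N$ for quantities of the form $(m+1)^C$ that do not depend on $t$ or $\mu$.

*Step 1: sizes of the constants.* The quantiles $T_{m+1}^{-1}(\tilde b)$ lie in $[c,C]$. Hence $\kappa\asymp m^{-1/2}$ and $e_0\asymp1$.

A chi variable $\chi_j$ falls in each of $[\sqrt j,\sqrt j+1]$ and $[\sqrt j+2,\sqrt j+3]$ with probability at least $c$, uniformly in $j$. Express a covariance through two independent copies. For increasing differentiable $F_1,F_2$, this gives
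$$\operatorname{Cov}(F_1(\chi_j),F_2(\chi_j))\ge c\,\inf F_1'\,\inf F_2',\tag{7}$$
with both infima taken over $[\sqrt j,\sqrt j+3]$. Thus $d_0\ge c/m$, and so $\mu_*\le N$ and $|a|\le N$. Lemma 1 yields
$$Q(\mu)\ge(1+\mu^2)/N.\tag{8}$$

Put $D(x)=\chi^2/(\chi^2+tx^2)$ and $\Gamma(\mu)=\mathbb E(\Psi g)$. Since $g=\chi D(x)+t\omega axD(x)^2$ and $\mathbb E(\Psi\chi)=0$,
$$\Gamma(\mu)=-t\,\mathbb E\frac{\Psi\chi x^2}{\chi^2+tx^2}+t\omega a\,\mathbb E\{\Psi xD(x)^2\}.\tag{9}$$

*Step 2: moderate $\mu$.* We claim that
$$\Big|\frac{\Gamma(\mu)}{t\omega}-Q(\mu)\Big|\le N(1+\mu^2)\Big\{t^{1/4}(1+|\mu|)^{1/2}+\mathbf 1_{m=1}\frac{\log(2+|\mu|)}{\omega}\Big\}.\tag{10}$$
We have $1-D(x)\le(tx^2/\chi^2)^{1/4}$ and $\mathbb E\chi^{-1/2}\le C$. So replacing $D^2$ by $1$ changes the last expectation in (9) by at most $Ct^{1/4}\mathbb E|x|^{3/2}$.

For $m\ge2$ we also have $\mathbb E\chi^{-3/2}\le C$. The first expectation in (9) then differs from $\mathbb E(\Psi x^2/\chi)$ by at most $Ct^{1/4}\mathbb E|x|^{5/2}$. Now (10) follows from Lemma 1.

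For $m=1$, the function $y\mapsto\rho(y)\Psi|_{\chi=y}$ is $C$-Lipschitz on $[0,1]$, uniformly in $Z$. Therefore
$$\mathbb E\Big(\frac{\Psi\chi}{\chi^2+tx^2}\,\Big|\,Z\Big)=\rho(0)\Psi|_{\chi=0}\Big\{\omega+\tfrac12\log(t+x^{-2})\Big\}+O(1).$$
Also $x^2|\log(t+x^{-2})|\le1+x^2\log(1+x^2)$. Multiplying by $x^2$ and using (5) proves (10).

*Step 3: large $\mu$.* Let $|\mu|\ge1$, $z=t\mu^2$ and $U=z/(1+z)^2$. We claim that
$$\Gamma(\mu)\ge U\Big\{\frac1N-\frac{N(1+\omega)}{|\mu|}\Big\}.\tag{11}$$
By (7),
$$\mathbb E\{\Psi\chi D(\mu)\}=\bar\chi\operatorname{Cov}\Big(\Phi(\kappa\chi_{m+1}),\frac{\chi_{m+1}^2}{\chi_{m+1}^2+z}\Big)\ge\frac UN.$$
As $|\Psi|\le1$, it remains to bound the expectation of
$$|g-\chi D(\mu)|\le t|x^2-\mu^2|\,D(x)\frac{\chi}{\chi^2+z}+t\omega|ax|D(x)^2.\tag{12}$$
We use the bounds
$$\mathbb E\frac{\chi}{\chi^2+t}\le C(1+\omega),\qquad \mathbb E\frac{\chi^3}{(\chi^2+z)^2}\le\frac{N(1+\omega)}{(1+z)^2},\qquad D(\mu)\le\frac{1+\chi^2}{1+z}.$$
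The second follows from the first when $t\le z\le1$, and from $\mathbb E\chi^3\le N$ when $z>1$.

On $\{|Z|\le|\mu|/2\}$ we have $D(x)\le4D(\mu)$ and $|x^2-\mu^2|\le3|\mu Z|$. This event contributes at most $N(1+\omega)U/|\mu|$ to the expectation of (12). On its complement we use $D\le1$ and the Gaussian tail. The contribution is at most $Nt(1+\omega)|\mu|^{-3}$, and $t|\mu|^{-3}\le4U/|\mu|$. This proves (11).

*Step 4: choice of $t$ and $\epsilon$.* Fix one $N$ for which (8), (10) and (11) hold, and let $\mu_1=2N^2(1+\omega)$. Choose $t$ so that the expression in braces in (10), evaluated at $\mu_1$, is at most $1/(2N^2)$. For $m\ge2$, a choice $t=(m+1)^{-C}$ works. For $m=1$, the expression tends to zero with $t$, so a small constant works. Then
$$\Gamma(\mu)\ge\frac{t\omega}{2N}\quad(|\mu|\le\mu_1),\qquad \Gamma(\mu)\ge\frac U{2N}\ge\frac{t}{4N(1+\mu^2)}\quad(|\mu|>\mu_1).$$

Since $tx^2D(x)\le\chi^2$ and $t\omega^2\le1$, we have $g^2\le2(1+a^2)\chi^2D(x)$. Splitting again at $|Z|=|\mu|/2$, we find $N_1=(m+1)^C$ such that
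$$\Gamma(\mu)\ge\frac1{N_1(1+\mu^2)},\qquad \mathbb Eg^2\le\frac{N_1}{1+\mu^2}\qquad\text{for all }\mu.$$
In the variables $(\sqrt t\,x,s)$, the function $g$ combines two fixed Lipschitz functions with coefficients $1$ and $\sqrt t\,\omega a$. After enlarging $N_1$, it is therefore $N_1$-Lipschitz in $(x,\hat\sigma)$.

The predictive loss has second derivative at most $1/v$. So the risk saving is at least $\epsilon\Gamma(\mu)-\epsilon^2\mathbb Eg^2/v$. Taking $\epsilon=v/(2N_1^2)$ proves (2) and the Lipschitz bound. ∎

## A.3 Proof of Lemma 2

Consider the Banach space of continuous $F$ on $\mathbb R\times[0,\infty)$ for which $F/(1+\psi^2+\sigma^2)$ vanishes at infinity. Its norm is the supremum of the absolute value of this ratio. The function $u(x,y)=\cos(t_1x+t_0)\cos(t_2y)$ has expectation
$$\cos(t_1\psi+t_0)\exp\{-(t_1^2+t_2^2)\sigma^2/2\}.$$

A continuous linear functional that annihilates all these expectations is given by a finite signed measure $\Pi$. Fix $t_1$ and vary $t_2$. Uniqueness of Laplace transforms gives $\int e^{\mathrm it_1\psi}\mathbf 1\{\sigma\in I\}\,d\Pi=0$ for every Borel set $I$. Uniqueness of Fourier transforms then gives $\Pi=0$.

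By the Hahn–Banach theorem, these expectations span a dense subspace. The functions $F$ in the lemma form a compact set, so finitely many linear combinations suffice. ∎

## A.4 Proof of Lemma 3

Constants have the dependence stated in the lemma. We use the Gaussian concentration and Poincaré inequalities (Boucheron, Lugosi and Massart, 2013). If $F$ is a $B_0$-Lipschitz function of a standard Gaussian vector, they state that
$$\mathbb P(|F-\mathbb EF|>y)\le2e^{-y^2/(2B_0^2)},\qquad\operatorname{Var}F\le B_0^2.$$
An average over $i$ of $C$-Lipschitz functions of $(x_i,\tilde W_{1i},\dots,\tilde W_{mi})$ is such a function, with $B_0=C\sqrt{\lambda/p}$. So is $\mathcal N$, with $B_0=\sqrt{\lambda/p}$.

*Step 1: accuracy of $\hat\Delta$.* Let $\mathcal E=\{|\hat\Delta-\Delta|\le\eta\}$. We claim that, for all parameters,
$$\mathbb P(\mathcal T_2\cap\mathcal E^c)\le Ce^{-cp/\lambda}.\tag{13}$$
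We may assume $\lambda\le p$. Note that $\mathcal M\le\mathbb E\mathcal N^2\le2\mathcal M$. If $\mathcal M>25M$, then $\mathbb E\mathcal N\ge(25M-1)^{1/2}\ge3\sqrt M+1$, and concentration of $\mathcal N$ gives (13).

If $\mathcal M\le25M$, each of the two loss estimates has bias at most $\eta/4$. For $q^+$ and for a coordinate-wise candidate, both $L$ and $\hat L$ are Lipschitz averages. For a pilot candidate, condition on its output. Then $L$ is fixed, and $\hat L$ is a Lipschitz average whose conditional bias is at most $\eta/4$. Bounding each of the at most four fluctuations by $\eta/8$ proves (13).

*Step 2: the orthogonality test.* Let $o$ be a leading unit eigenvector of $\Omega$. Given $\tilde W_{2j-2}$, the $j$th inner product is centered normal with standard deviation at least $\sqrt\lambda\,|o^T\tilde W_{2j-2}|$. The variable $o^T\tilde W_{2j-2}$ is normal with variance $\lambda$. The $j$th pair therefore passes with probability at most
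$$\sup_y\mathbb P\{|Z|\,|Z'+y|\le\delta p/\lambda\}\le2(\delta p/\lambda)^{1/2}.$$
The pairs are independent, so a union bound over subsets gives
$$\mathbb P(\mathcal T_1)\le(64\,\delta p/\lambda)^{J/4}.\tag{14}$$

Given any $C_1>0$, choose $\gamma=c/\log(m+1)$ so that the right side of (13) is at most $(m+1)^{-C_1}$ whenever $\lambda\le\gamma p$. Put $\delta=2^{-8C_1}\gamma/64$. When $\lambda>\gamma p$, the bound (14) is at most $2^{-C_1m}$. Thus, for all parameters,
$$\mathbb P(\mathcal T\cap\mathcal E^c)\le(m+1)^{-C_1}.\tag{15}$$

*Step 3: the shortfall.* We have $|\hat\Delta|\le C$ and $|\Delta|\le C(1+\mathcal N)$. On $\mathcal E$, a positive certificate is at most $\Delta$. Hence $\Xi\le C\,\mathbf 1_{\mathcal T\cap\mathcal E^c}$, and (13) proves (b).

For (a), put
$$\mathcal B=\frac1p\sum_i\hat\sigma_i\,\mathbf 1\{|x_i|\le6\sqrt M\hat\sigma_i/\eta\}.$$
On $\mathcal T_2$, the terms removed by the indicators contribute at most $\eta/2$ to $p^{-1}\sum_i\hat\sigma_i$. So $\mathcal B\ge\eta/2$ on $\mathcal T$, and $\Xi\le C\mathcal B\,\mathbf 1_{\mathcal T\cap\mathcal E^c}$.

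When the $i$th indicator equals one,
$$|\psi_i|/\sigma_i\le|x_i-\psi_i|/\sigma_i+C\hat\sigma_i/\sigma_i.$$
Every moment of the right side is bounded uniformly in $m$ and in the parameters. Markov's and Minkowski's inequalities give
$$(\mathbb E\mathcal B^2)^{1/2}\le\frac Cp\sum_i\frac{\sigma_i}{1+\psi_i^2/\sigma_i^2}.$$
The constants in this step do not depend on $C_1$. By the Cauchy–Schwarz inequality, (15) and (2), a sufficiently large $C_1$ gives (a).

*Step 4: power.* Assume the hypotheses of (c). Each inner product has second moment at most $\lambda pM$. Two applications of Markov's inequality give $\mathbb P(\mathcal T_1^c)\le2\lambda M/(p\delta^2)$. Also $\mathbb E\mathcal N\le\sqrt{2M}$ and $\mathbb E\hat\sigma_i\ge\sigma_i/2$, so $\mathcal T_2$ and $\mathcal T_3$ fail with probability at most $Ce^{-cp/\lambda}$. With (13),
$$\mathbb P\{(\mathcal T\cap\mathcal E)^c\}\le C(\lambda/p)\log^2(m+1).$$
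On $\mathcal T\cap\mathcal E$ we have $G\ge\Delta-2\eta$, and elsewhere $G\ge0$. Since $\mathbb E\Delta^2\le C$, the Cauchy–Schwarz inequality proves (c). ∎

## A.5 Proof of Theorem 2

Convexity gives $R(\hat q)\le R(\check q)$. By construction,
$$L(q^+)-L(\check q)\ \ge\ \max_{j\le p}G_j-\sum_{j\le p}\Xi_j.\tag{16}$$
Taking expectations and using Lemma 3(a) with $\sum_j2^{-j-1}=1/2$ proves (a).

For (b) and (c), fix $k$ and assume (3). Let $\eta$ be the reciprocal of a large integer. The chosen dense subset of $\mathcal F_k$ contains a finite $\eta$-net. Its best member has risk at most $\inf_{\mathcal F_k}R(f)+Ck\eta$.

Before clipping, the pilot candidate with index $k$ has risk at most $R_{m-2}(q^{\mathsf P};\theta,(1+1/k)\Sigma)$, because $r_i$ is nondecreasing in $\sigma$. Clipping is monotone and $1$-Lipschitz, so it increases the $i$th loss by at most $C(|V_i|-B)^+\le CV_i^2/B$. With $B=1/\eta$, the added risk is at most $Ck\eta$.

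Choose $j_0$ so large that $2^{-j_0}\le\eta$ and that these finitely many candidates, paired with $M=k$ and $\eta$, have indices at most $j_0$.

If $p^{-1}\sum_i\sigma_i<4\eta$, then (a) and (1) give $R(\hat q)\le C\eta$, which suffices for small $\eta$. For small $c_k$ this case includes all $p<j_0$, since then $\sigma_i^2\le\lambda\le Cc_kj_0$.

Otherwise, let $q$ be one of the finitely many candidates. Combine (16) with Lemma 3(c) for $q$, Lemma 3(b) for $j\le j_0$, and Lemma 3(a) for $j>j_0$. This gives
$$R(\hat q)\le R(q)+2\eta+C'\sqrt{c_k}+C'e^{-c'/c_k}+2^{-j_0}R(q^{\mathsf H}),$$
where $c'$ and $C'$ depend only on $(k,\eta,\nu,m_0)$. The last term is at most $C\eta\sqrt k$. Choose first $\eta$ and then $c_k$ small enough that the total error is at most $1/k$. ∎

## A.6 Proofs of the corollaries

**Corollary 1.** Let $\Pi_p$ be the empirical law of $(\psi_i,\sigma_i)$, and write $r=r_i$. The second moments of $\Pi_p$ are bounded. It therefore suffices to work along a subsequence on which $\Pi_p\to\Pi$ weakly on $\mathbb R\times[0,\infty)$. Integrals of continuous functions of linear growth then converge.

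Let $\rho_{\psi,\sigma}(x,s)$ be the density of $(\psi+\sigma Z,\sigma\chi/\sqrt m)$, set to zero at $\sigma=0$. For fixed $x$ and $s>0$, it is bounded and continuous in $(\psi,\sigma)$. Hence the convex functions
$$I_p(q;x,s)=\int r(q,\psi,\sigma)\rho_{\psi,\sigma}(x,s)\,d\Pi_p$$
converge pointwise to the function $I$ defined by $\Pi$. As a function of $q$, the limit is either coercive or zero, so $\liminf\min_qI_p\ge\min_qI$. By Fatou's lemma,
$$\liminf\inf_fR(f)\ge I_*:=\iint\min_qI(q;x,s)\,dx\,ds.$$

Let $f_*$ be a measurable minimizer of $I$ for $s>0$, and put $f_*(x,0)=x$. Its risk under $\Pi$ is $I_*$, because it incurs no loss when $\sigma=0$. Since $r\ge c|q-\psi|$, the function $f_*$ is integrable under the marginal law of the observations. It can thus be approximated in $L^1$ by a bounded Lipschitz $f$, whose risk under $\Pi$ is as close to $I_*$ as we wish. The risk of this $f$ under $\Pi_p$ converges to its risk under $\Pi$. Theorem 2(b), with $k$ arbitrarily large, completes the proof. ∎

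**Corollary 2.** Put $H_1(y)=\tau y^\beta/(y+\tau y^\beta)$ and $H_2(y)=yH_1(y)+y/m_0$. The Bayes predictor is
$$(AH_1(\Sigma)X)_i+\Phi^{-1}(\tilde b_i)\,(AH_2(\Sigma)A^T)_{ii}^{1/2}.$$
Compare it with the Lipschitz rule $f(x,s,\tilde b)=H_1(\ell_0)x+\Phi^{-1}(\tilde b)H_2(\ell_0)^{1/2}$. Each matrix $H_j(\Sigma)-H_j(\ell_0)I$ is supported on the $K$ spike directions. The expected squared Euclidean distance between the two predictors is therefore $O(\ell_1+\ell_1^\beta)=o(p)$. Their integrated risks differ by $o(1)$.

The prior mean of $\mathcal M$ is bounded, so $\{\mathcal M>k\}$ has prior probability $O(1/k)$. On this event, $R(\hat q)\le R(q^{\mathsf H})=O(1)$. On its complement, Theorem 2(b) applies for large $p$, since $\lambda\le\|A\|^2\ell_1$. Let $p\to\infty$ and then $k\to\infty$. ∎

## A.7 Proof of Theorem 1B

We use the method of Blyth (1951) along two-dimensional planes. Here $q^{\mathsf H}=AX$, and we write $q=AX-g$. Constants may depend on all fixed features of the problem.

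Suppose that
$$\theta=\theta_0+\Lambda t,\qquad X=\theta+\Lambda\mathbf Z+E,\qquad Y=\theta+v(\Lambda\mathbf Z'+E'),$$
where $\Lambda$ is $n\times2$ and $t\in\mathbb R^2$. The vectors $\mathbf Z,\mathbf Z'$ are standard bivariate normal, and all noise terms are independent. Let $l_i$ be the $i$th row of $A\Lambda$, and put
$$D_i(g,z)=\mathbb E|g-l_i(z-v\mathbf Z')|-\mathbb E|l_i(z-v\mathbf Z')|,\qquad \varrho_i(g)=\min(|g|,g^2/|l_i|).$$
Then $|D_i|\le|g|$ and $\mathbb ED_i(g,\mathbf Z)\ge c_0\varrho_i(g)$, where $c_0>0$ depends only on $v$. Domination implies
$$\sum_ib_i\,\mathbb ED_i(g_i,\mathbf Z)\le C\,\mathbb E|A(E-vE')|.\tag{17}$$
It also implies $\mathbb E|g|\le C(\operatorname{tr}\Omega)^{1/2}$, which justifies the integrations below.

For $y\in\mathbb R^2$ and $0<\epsilon\le1$, let
$$\ell(y)=\log(2+|y|^2),\qquad \pi(y)=e^{-\epsilon^2\ell(y)^2},\qquad \delta(y)=\mathbb E\Big|\frac{\pi(y-\mathbf Z)}{\pi(y)}-1\Big|.$$
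The gradient of $\ell^2$ has length at most $C\ell(y)/(1+|y|)$, which is bounded. Splitting at $|\mathbf Z|=|y|/2$ gives $\delta(y)\le C\epsilon^2\ell(y)/(1+|y|)$. Thus $\sup\delta\le c_0/2$ for small $\epsilon$. In polar coordinates, $\int\pi<\infty$ and $\int\pi\delta^2\le C\epsilon$.

Integrate (17) against $\pi(t)\,dt$ and substitute $y=t+\mathbf Z$. Since $X=\theta_0+\Lambda y+E$, the value of $g$ no longer involves $\mathbf Z$. Moreover,
$$\mathbb E\{\pi(y-\mathbf Z)D_i(g,\mathbf Z)\}\ge\pi(y)\{c_0\varrho_i(g)-|g|\delta(y)\}\ge\pi(y)\Big\{\frac{c_0}2\varrho_i(g)-\frac{|l_i|\delta(y)^2}{2c_0}\Big\},$$
and $\varrho_i(g)\ge\min(1,g^2)/(1+|l_i|)$. Average over $\theta_0\sim N_n(0,I)$, and over $\Lambda$ if it is random. We obtain
$$\mathbb E\int\pi(y)\frac{\min(1,|g|^2)}{1+\|A\Lambda\|}\,dy\le C\epsilon\,\mathbb E\|A\Lambda\|+C\,\mathbb E|A(E-vE')|\int\pi.\tag{18}$$

*The case $p\le2$.* Fix $\Sigma$ and take $\Lambda=\Sigma A^T\Omega^{-1/2}$, adding a zero column if $p=1$. Let $E$ and $E'$ have covariance $\Sigma-\Lambda\Lambda^T$. Then $AE=AE'=0$. Letting $\epsilon\to0$ in (18) gives $g=0$ almost everywhere.

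*The case $m\le2$.* Give $\Lambda$ independent standard normal entries and take $\Sigma=\Lambda\Lambda^T+\alpha^2I$. Then $(X,W_1,\dots,W_m)$ equals $(\theta_0+\Lambda y,\Lambda\mathbf Z_W)$ plus independent $N(0,\alpha^2I)$ noise. Here $\mathbf Z_W$ is a standard normal $2\times m$ matrix, which has rank $m$ almost surely.

Let $\Pi_\epsilon$ be the finite measure of $(\theta_0+\Lambda y,\Lambda\mathbf Z_W)$ under the weight $\pi(y)\,dy/(1+\|A\Lambda\|)$. The rank condition makes it equivalent to Lebesgue measure. Its convolution with $N(0,\alpha^2I)$ therefore converges to it in total variation. Letting $\alpha\to0$ in (18) gives
$$\int\min(1,|g|^2)\,d\Pi_\epsilon\le C\epsilon.$$
The measures $\Pi_\epsilon$ increase as $\epsilon$ decreases. Hence $g=0$ almost everywhere. ∎
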